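\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}}

\title{Randomized Response Is Optimal for Small Dense Subgraphs\\ under Local Edge Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhulipala, Li and Liu~\cite{DLL23} used interaction to compute core numbers, and a $2$-approximate densest subgraph, with additive error $O(\log(n)/\eps)$ under local edge differential privacy. We show that this benefit of interaction disappears when the subgraph is required to be small. Our main result determines, up to constant factors, which small planted subgraphs a local protocol can detect. Plant a pattern on $k\le n^{c}$ vertices, with edge probabilities $q_{ij}$, in a random graph $G(n,p)$ with $n^{\gamma-1}\le p\le 1/2$, where $c=c(\gamma)>0$ is a small constant. For $\eps\le1$, the pattern becomes detectable when its degeneracy under the weights $q_{ij}^2$ reaches $\Theta(\log(n)/\eps^2)$. Above this threshold, one round of randomized response suffices. Below it, every protocol fails, whatever its number of rounds and its running time, even under approximate privacy with $\delta\le\eps n^{-\gamma}$.

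We derive two separations between the local and central models. For densest $k$-subgraph with $\log(n)/\eps^2\le k\le n^c$, the optimal additive error in the local model is $\Theta(\sqrt{k\log n}/\eps)$, against $O(\log(n)/\eps)$ in the central model. Allowing a multiplicative factor $\phi$ reduces the local error by at most a factor of $O(\phi)$, up to an additive constant. Second, for constant $\eps$, a central algorithm finds a subgraph of logarithmic density on polylogarithmically many vertices whenever one exists, while a local protocol may have to output $n/\mathrm{polylog}(n)$ vertices to reach even a large constant density.
\end{abstract}

\section{Introduction}

Finding a tightly connected group of vertices is a basic task in network analysis, and the connections in question are often sensitive. Local edge differential privacy (LEDP) models this situation when there is no trusted curator. Each vertex keeps its own adjacency list and exchanges messages with a server, and the whole conversation must reveal little about any single edge.

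The simplest protocol in this model is randomized response, which publishes a noisy copy of every adjacency bit. It estimates the degree of a vertex with error about $\sqrt n/\eps$. Interactive protocols can do exponentially better on tasks that involve many degree queries. Dhulipala et al.~\cite{DLRSSY22} approximated core numbers with polylogarithmic additive error. Dhulipala, Li and Liu~\cite{DLL23} then reduced the error to $O(\log(n)/\eps)$ and removed the multiplicative loss, by running a sparse vector mechanism at every vertex. They also obtained a $2$-approximate densest subgraph with the same additive error. All of their guarantees are the same in the local model as in the central model, where a curator sees the graph.

A core is a \emph{maximal} subgraph of given minimum degree, and it may contain most of the graph. Often one wants a \emph{small} dense group instead. A central algorithm with unbounded running time can impose any size constraint and keep the error at $O(\log(n)/\eps)$. Can an interactive local protocol do the same? The question is hard to approach with existing lower bounds. Every edge is known to two parties, a vertex may hold many relevant edges, and the sparse vector technique lets it answer a very large number of adaptive queries.

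We answer the question in the negative. Once the input contains enough random edges, no amount of interaction detects a small planted subgraph better than randomized response does, up to a constant factor in the threshold.

\subsection{Our Contributions}\label{sec:contrib}

All graphs are simple and have vertex set $V=[n]$, with $n\ge3$. Logarithms are natural. The \emph{density} of a nonempty set $S\subseteq V$ is $e(S)/|S|$, where $e(S)$ is the number of edges inside $S$.

\begin{definition}
A \emph{pattern} on $k\ge2$ vertices is a symmetric matrix $Q=(q_{ij})\in[0,1]^{k\times k}$ with zero diagonal. To sample $G(n,p,Q)$, start from the Erd\H{o}s--R\'enyi graph $G(n,p)$, choose distinct vertices $u_1,\dots,u_k$ uniformly at random, and add each edge $u_iu_j$ independently with probability $q_{ij}$.
\end{definition}

The parameter that governs detection is a weighted version of the largest core number.

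\begin{definition}
The \emph{degeneracy} of a pattern is $D(Q)=\max_{\emptyset\ne J\subseteq[k]}\ \min_{i\in J}\ \sum_{j\in J}q_{ij}^2$.
\end{definition}

If $Q$ is the adjacency matrix of a graph, this is the usual degeneracy. If all off-diagonal entries equal $q$, then $D(Q)=q^2(k-1)$, which can be far smaller than the planted degree $q(k-1)$. Our main result is the following threshold.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is a $c>0$ such that the following holds for all large $n$. Let $0<\eps\le1$, let $n^{\gamma-1}\le p\le1/2$, and let $Q$ be a pattern on $k\le n^c$ vertices.
\begin{enumerate}
\item[(a)] If $D(Q)\le c\log(n)/\eps^2$ and $\delta\le\eps n^{-\gamma}$, then the transcripts of any $(\eps,\delta)$-LEDP protocol on $G(n,p)$ and on $G(n,p,Q)$ are within total variation distance $n^{-c}$.
\item[(b)] If $D(Q)\ge288\log(n)/\eps^2$, then one round of $\eps$-randomized response distinguishes the two distributions with error probability at most $n^{-2}$.
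\end{enumerate}
\end{theorem}

Part (a) is the substance of the theorem. It places no limit on rounds, message length or computation. It asks only that the transcript as a whole be private, so it covers protocols built from the sparse vector technique. Theorem~\ref{thm:quant} gives a quantitative form that also applies to graphs of polylogarithmic degree. Some lower bound on $p$ is necessary: when $p=0$, noisy degrees already reveal any pattern with degrees well above $\log(n)/\eps$.

We next turn to worst-case problems.

\begin{definition}
Let $D_k^*$ be the largest density of a set of $k$ vertices. For $\phi\ge1$ and $\zeta\ge0$, a set of $k$ vertices is a \emph{$(\phi,\zeta)$-approximate densest $k$-subgraph} if its density is at least $D^*_k/\phi-\zeta$.
\end{definition}

\begin{theorem}\label{thm:dks}
There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $0<\eps\le1$, $\delta\le1/n$ and $\log(n)/\eps^2\le k\le n^c$. If an $(\eps,\delta)$-LEDP protocol outputs a $(\phi,\zeta)$-approximate densest $k$-subgraph with probability at least $2/3$ on every graph, then
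\[\phi\,(\zeta+1)\ \ge\ c\,\sqrt{k\log n}/\eps .\]
With probability at least $1-1/n$, randomized response gives a $(1,O(\sqrt{k\log n}/\eps))$-approximation, and an $\eps$-edge private central algorithm gives a $(1,O(\log(n)/\eps))$-approximation.
\end{theorem}

Taking $k=\lfloor n^c\rfloor$ shows that a local protocol with polylogarithmic additive error must lose a multiplicative factor of $n^{\Omega(1)}$. No complexity assumption is involved. One might hope to recover by letting the output be somewhat larger than requested. Our last result shows that it must be almost as large as the graph.

\begin{theorem}\label{thm:core}
There is an absolute constant $C'$ such that the following holds. Let $0<\eps\le1$, let $t\ge8$ be an integer with $M:=(t\log n)^{C'}\le n$, and let $\delta\le\eps/M$. For every $(\eps,\delta)$-LEDP protocol that outputs a nonempty vertex set, there is a graph with two properties.
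\begin{enumerate}
\item[(i)] It has a subgraph with $t^2+1$ vertices and minimum degree at least $t$.
\item[(ii)] With probability at least $5/6$, the output has more than $n/M$ vertices or density less than $30/\eps$.
\end{enumerate}
\end{theorem}

On such a graph, the central algorithm finds $t^2+1$ vertices of density $t/2-O(\log(n)/\eps)$. The local algorithm of~\cite{DLL23} finds a set of density at least $t/4-O(\log(n)/\eps)$, with no control on its size. For constant $\eps$ and $t$ a large multiple of $\log n$, Theorem~\ref{thm:core} shows that no local protocol can improve the trivial size bound of $n$ by more than a polylogarithmic factor.

Two limitations should be noted. The constant $c$ is small and we have not optimized it, so the optimal error for larger $k$, such as $k=\sqrt n$, remains open. Also, the matching upper bounds use exhaustive search.

\paragraph{Proof idea.} Run the protocol on the graph with nothing planted, and ask how the likelihood of the transcript would change if a graph $H$ were added. We condition on almost the entire input, and leave undetermined only some random edges at each vertex of $H$. Because the protocol is local, the likelihood ratio is then a product of one factor per vertex. An entropy argument shows that each factor is nearly multiplicative in the new neighbors of its vertex. The ratio is therefore close to $\prod_{uv\in H}(1+a_{uv})$ for a matrix $a$ with entries $O(\eps)$ and small spectral norm. This is the form that the ratio has for randomized response.

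These approximations fail for a polynomially small fraction of the choices of $H$, while the ratio itself can be exponentially large. We avoid the exceptions by embedding the pattern one vertex at a time, along a degeneracy ordering, and bounding the probability of the \emph{first} failure.

\subsection{Related Work}

Interactive lower bounds specific to LEDP were first proved by Eden, Liu, Raskhodnikova and Smith~\cite{ELRS23}, for triangle counting. Chen and Peng~\cite{CP26} recently obtained near-tight bounds for counting every fixed subgraph, and showed that interaction does help for counting. Both lower bounds are reductions from summing private bits in the tabular local model. Henzinger, Sricharan and Zhu~\cite{HSZ24} proved lower bounds for core decomposition in the central model and for one-round local protocols. For the stronger notion of local node privacy, Raskhodnikova, Smith, Wagaman and Zavyalov~\cite{RSWZ26} proved indistinguishability bounds that degrade with the number of rounds. We know of no earlier lower bound for densest $k$-subgraph, or for planted subgraph detection, that separates interactive LEDP from the central model.

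When the parties hold independent samples, local privacy is closely tied to statistical queries~\cite{KLNRS11}, and interaction does not help in simple hypothesis testing~\cite{JMNR19}. Feldman et al.~\cite{FGRVX17} proved statistical query lower bounds for bipartite planted dense subgraphs with independent rows. Those results do not apply when both endpoints of an edge can speak about it. Without privacy, densest $k$-subgraph has an $n^{1/4+\eta}$-approximation in polynomial time for every constant $\eta>0$~\cite{BCCFV10}, and its conjectured hard instances are also dense random graphs planted in sparse ones.

Several of our ingredients are known. The factorization of a transcript's probability is the rectangle property of communication protocols. The entropy argument in Lemma~\ref{lem:smooth} is the pinning lemma of Montanari~\cite{Mon08} and of Raghavendra and Tan~\cite{RT12}. Coja-Oghlan and Perkins~\cite{CoP19} use pinning in a similar spirit to obtain product formulas for random factor graphs. Certifying quasirandomness by counting $4$-cycles goes back to Chung, Graham and Wilson~\cite{CGW89}. Our upper bounds are standard uses of randomized response~\cite{War65,GRU12}, the scan test~\cite{AV14} and the exponential mechanism~\cite{MT07}, and we include them only to show tightness.

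\section{Differential Privacy Background}

We recall the definitions and facts that we need; see~\cite{DR14} for background.

\begin{definition}
Distributions $P$ and $P'$ are \emph{$(\eps,\delta)$-close} if $P(A)\le e^\eps P'(A)+\delta$ and $P'(A)\le e^\eps P(A)+\delta$ for every event $A$. An algorithm is \emph{$(\eps,\delta)$-edge differentially private} if its output distributions are $(\eps,\delta)$-close on any two graphs that differ in one edge. We omit $\delta$ when it is $0$.
\end{definition}

Closeness is preserved by post-processing and by taking mixtures. Following an $(\eps,\delta)$-private algorithm with an adaptively chosen $\eps$-private one gives $(2\eps,\delta)$-privacy. On graphs that differ in at most $j$ edges, the outputs are $(j\eps,je^{j\eps}\delta)$-close; this is called group privacy. We also use a pointwise form of closeness, due to Kasiviswanathan and Smith~\cite{KS14}.

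\begin{lemma}\label{lem:ratio}
Let $P$ and $P'$ be $(\eps,\delta)$-close, with $0<\eps\le4$. For $x\sim P$, the ratio $P'(x)/P(x)$ lies in $[e^{-2\eps},e^{2\eps}]$ except with probability $O(\delta/\eps)$.
\end{lemma}
\begin{proof}
Let $A=\{P'<e^{-2\eps}P\}$. Then $P(A)\le e^\eps P'(A)+\delta\le e^{-\eps}P(A)+\delta$, so $P(A)\le\delta/(1-e^{-\eps})$. By symmetry, $A'=\{P<e^{-2\eps}P'\}$ satisfies $P(A')\le P'(A')\le\delta/(1-e^{-\eps})$.
\end{proof}

\subsection{Local Edge Differential Privacy}

We use the transcript-based definition of~\cite{ELRS23,DLL23}. We allow vertices to keep private state, and we put no privacy condition on individual messages. Both choices only strengthen the lower bounds.

\begin{definition}
In a \emph{protocol}, each vertex $v$ holds its neighborhood $N_G(v)$. The vertices and the server have independent random strings. In each round the server, using its string and the transcript so far, sends queries to some vertices. Each of them replies with a function of its neighborhood, its string and the transcript so far. The protocol halts with probability one. It is \emph{$(\eps,\delta)$-LEDP} if the full transcript $\tau$, including the server's output, is $(\eps,\delta)$-edge differentially private.
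\end{definition}

We write the proofs for countable message sets. For continuous messages, read probabilities of transcripts as densities.

\begin{lemma}\label{lem:rect}
For every transcript $\tau$ there are functions $f_v=f_v^\tau\ge0$ such that $\Pr[\tau\mid G]=\prod_{v\in V}f_v(N_G(v))$ for all graphs $G$.
\end{lemma}
\begin{proof}
The transcript equals $\tau$ exactly when every party, on seeing each prefix of $\tau$, sends the message that $\tau$ prescribes. For vertex $v$, this is a condition on its random string that depends only on $\tau$ and $N_G(v)$. For the server it depends only on $\tau$. The strings are independent, so the probabilities multiply. Absorb the server's factor into $f_1$.
\end{proof}

\section{The Likelihood Ratio of a Local Protocol}\label{sec:tool}

This section describes how the likelihood of a transcript responds to added edges. Here and in Sections~\ref{sec:embed} and~\ref{sec:transfer}, we fix an $(\eps,\delta)$-LEDP protocol with $0<\eps\le2$, an arbitrary graph $G_0$, a number $\theta\in(0,1]$, and an integer $m$ such that
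\begin{equation}\label{eq:params}
m\ge\theta^{-3},\qquad m^2\le\theta n,\qquad\delta\le\theta\eps .
\end{equation}
All constants in $O(\cdot)$ are absolute. Loops and repeated edges are ignored.

\subsection{A Product over Vertices}

We generate random edges as follows. Each vertex $v$ draws a \emph{list} of $m$ independent uniform vertices, and flips a fair \emph{coin} for each entry. It is joined to the entries whose coin shows $1$. Let $\omega$ denote all lists and coins, and let $G(\omega)$ be the union of these edges with $G_0$. Let $\Gamma_v$ consist of $v$ and the entries of its list. The coins of $v$ affect only the neighborhoods of vertices in $\Gamma_v$.

Draw $r$ uniformly from $\{0,\dots,m-1\}$, independently of everything else, and call the first $r$ coins of each vertex \emph{hidden}. The lists and the number $r$ are used only in the analysis; the protocol is just run on a graph. For a graph $H$ on $V$, let $\PP_H$ be the law of $(r,\omega,\tau)$ when the input is $G(\omega)\cup H$. We write $\PP_0$ and $\E_0$ when $H$ is empty.

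For $x\in\{0,1\}^r$, let $G^{v,x}$ be the graph $G(\omega)$ with the hidden coins of $v$ reset to $x$. For $Y\subseteq V$, define the following functions of $(r,\omega,\tau)$:
\[
Z_v(Y)=\sum_{x\in\{0,1\}^r}f_v\big(N_{G^{v,x}}(v)\cup Y\big)\prod_{w\in\Gamma_v\setminus\{v\}}f_w\big(N_{G^{v,x}}(w)\big),
\qquad F_v(Y)=\frac{Z_v(Y)}{Z_v(\emptyset)}.
\]
We set $F_v(Y)=0$ if $Z_v(\emptyset)=0$.

A tuple $U$ of vertices is \emph{separated} if the sets $\Gamma_v$, for $v\in U$, are pairwise disjoint. In particular its vertices are distinct. The \emph{$U$-view} consists of everything in $(r,\omega,\tau)$ except the hidden coins of the vertices in $U$.

\begin{lemma}\label{lem:product}
When $U$ is separated, the functions $Z_v$ for $v\in U$ are determined by the $U$-view. Let $H$ have all its edges inside $U$, and let $A$ be an event, determined by the $U$-view, on which $U$ is separated. Then
\[\E_0\Big[\one_A\prod_{v\in U}F_v(N_H(v))\Big]\le\PP_H(A).\]
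Equality holds if $Z_v(\emptyset)>0$ on $A$ for every $v\in U$.
\end{lemma}
\begin{proof}
The function $Z_v$ involves only neighborhoods of vertices in $\Gamma_v$. By separation, the coins of the other vertices of $U$ do not affect these neighborhoods, and the hidden coins of $v$ are summed out. This proves the first claim.

Fix a $U$-view in which $U$ is separated. We compute its probability by summing the product in Lemma~\ref{lem:rect} over the hidden coins of $U$. The sum factors over the disjoint sets $\Gamma_v$. Inside $\Gamma_v$, the graph $H$ changes only the neighborhood of $v$. Hence
\[\PP_H(\text{view})=K\cdot\prod_{v\in U}Z_v(N_H(v)),\]
where $K\ge0$ depends on the view but not on $H$. If all $Z_v(\emptyset)$ are positive, the right side equals $\PP_0(\text{view})\prod_vF_v(N_H(v))$. Otherwise $\PP_0(\text{view})=0$. Summing over the views in $A$ completes the proof.
\end{proof}

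Call a pair $(u,v)$ \emph{regular} if it is separated and $F_u(\{v\})F_v(\{u\})\in[e^{-2\eps},e^{2\eps}]$. Define a symmetric $n\times n$ matrix $a$ by
\[a_{uv}=F_u(\{v\})F_v(\{u\})-1\ \text{ if $(u,v)$ is regular},\qquad a_{uv}=0\ \text{ otherwise}.\]
Since $\eps\le2$, every entry satisfies $|a_{uv}|\le27\eps$ and $1+a_{uv}>0$.

\begin{lemma}\label{lem:regular}
Under $\PP_0$, a pair of independent uniform vertices is regular with probability $1-O(\theta)$.
\end{lemma}
\begin{proof}
The pair fails to be separated with probability at most $(m+1)^2/n=O(\theta)$. Now fix $u\ne v$, and let $H$ be the single edge $uv$. The laws of the $(u,v)$-view under $\PP_0$ and $\PP_H$ are $(\eps,\delta)$-close. On separated views, their ratio is $F_u(\{v\})F_v(\{u\})$ by the previous proof. Apply Lemma~\ref{lem:ratio}.
\end{proof}

\subsection{Each Factor Is Nearly Multiplicative}

For vertices $v,u,u'$ and a set $Y$, let
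\[\chi_v(Y;u,u')=\frac{Z_v(Y\cup\{u,u'\})\,Z_v(Y)}{Z_v(Y\cup\{u\})\,Z_v(Y\cup\{u'\})}.\]
Call $(v,Y,u,u')$ \emph{smooth} if these four values of $Z_v$ are positive and $|\log\chi_v(Y;u,u')|\le\theta$. It will be important that the next lemma holds under every $\PP_H$, with no loss depending on the size of $H$.

\begin{lemma}\label{lem:smooth}
Fix a tuple $U$, a graph $H$ with all edges inside $U$, and $v\in U$. Let $u,u'$ be independent uniform vertices. Under $\PP_H$, the probability that $U$ is separated and $(v,N_H(v),u,u')$ is not smooth is $O(\theta)$.
\end{lemma}
\begin{proof}
Consider an extended experiment. Append $u$ and $u'$ to the list of $v$, with fresh fair coins $y$ and $y'$, and run the protocol on the resulting graph together with $H$. Conditioned on $y=y'=0$, which has probability $1/4$, this is the experiment in the statement. The objects $\Gamma_v$ and $Z_v$ always refer to the original list.

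Let $\mathcal G$ consist of $r$, $\tau$, all lists (including $u,u'$), and all coins other than $y$, $y'$ and the hidden coins of $v$. Let $(\pi_{yy'})$ be the conditional law of $(y,y')$ given $\mathcal G$.

We first show that $\pi$ is nearly a product distribution. The $m+2$ entry--coin pairs of $v$ are independent and identically distributed, and the input graph does not depend on their order. Consider the conditional entropy of one coin of $v$, given $\tau$, all lists, the coins of all other vertices, and all but $s$ of the other coins of $v$. By symmetry it depends only on $s$; call it $h_s\in[0,\log2]$. For a fixed value of $r$, the conditional mutual information of $y$ and $y'$ given $\mathcal G$ is $h_{r+1}-h_r$. Averaging over $r$, the sum telescopes, and
\[I(y;y'\mid\mathcal G)\le(\log2)/m.\]
The $\ell_1$ distance from $\pi$ to the product of its marginals is $4|\Delta|$, where $\Delta=\pi_{00}\pi_{11}-\pi_{01}\pi_{10}$. Pinsker's inequality gives $\E[\Delta^2]\le1/m$, and so $\E[\Delta^2\mid y=y'=0]\le4/m$.

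Next, changing $y$ or $y'$ changes at most one edge. So the four laws of $\mathcal G$ given $(y,y')$ are pairwise $(2\eps,O(\delta))$-close. By Bayes' rule, their likelihood ratios are the ratios of the entries of $\pi$. Condition on $y=y'=0$. By Lemma~\ref{lem:ratio}, with probability $1-O(\theta)$ all four entries of $\pi$ exceed an absolute constant $c_0>0$. In that case
\[\Big|\log\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}}\Big|\le\frac{|\Delta|}{c_0^2}.\]
By Markov's inequality, the right side exceeds $\theta$ with probability $O(1/(m\theta^2))=O(\theta)$.

Finally we identify this ratio. With probability $1-O(m/n)$, the vertices $u$ and $u'$ are distinct and lie outside $\Gamma_v$. Their neighborhoods then do not depend on the hidden coins of $v$. If $U$ is separated, then $H$ has no edge at any vertex of $\Gamma_v\setminus\{v\}$. Summing the product in Lemma~\ref{lem:rect} over the hidden coins of $v$ gives
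\[\pi_{yy'}\ \propto\ Z_v\big(N_H(v)\cup\{u:y=1\}\cup\{u':y'=1\}\big)\cdot\alpha_y\cdot\alpha'_{y'},\]
where $\alpha_y$ and $\alpha'_{y'}$ are the values of $f_u$ and $f_{u'}$. These two factors cancel in $\pi_{00}\pi_{11}/(\pi_{01}\pi_{10})$, which therefore equals $\chi_v(N_H(v);u,u')$.
\end{proof}

\subsection{The Matrix Is Quasirandom}

We write $\|a\|$ for the spectral norm.

\begin{lemma}\label{lem:norm}
$\E_0\|a\|=O(\theta^{1/4}n)$.
\end{lemma}
\begin{proof}
Let $U=(u_1,\dots,u_4)$ consist of independent uniform vertices, and let $C_4$ be the edge set of the $4$-cycle on $[4]$. Since $\|a\|^4\le\operatorname{tr}(a^4)$,
\[\frac{\E_0\|a\|^4}{n^4}\le\E\prod_{ij\in C_4}a_{u_iu_j}=\sum_{J\subseteq C_4}(-1)^{|J|}\ \E\prod_{ij\in J}(1+a_{u_iu_j}),\]
where $\E$ is over $U$ and $\PP_0$. It suffices to show that each expectation on the right is $1+O(\theta)$.

Fix $J$, and let $H=\{u_iu_j:ij\in J\}$. Let $A$ be the event that all six pairs in $U$ are regular and that $(u_i,\emptyset,u_h,u_j)$ is smooth for all distinct $i,h,j$. By Lemmas~\ref{lem:regular} and~\ref{lem:smooth}, $A$ fails under $\PP_0$ with probability $O(\theta)$, on average over $U$. Since $H$ has at most four edges, group privacy gives the same bound under $\PP_H$.

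The product $\prod_{ij\in J}(1+a_{u_iu_j})$ is always $O(1)$. Every vertex has degree at most two in $H$, so on $A$ this product is within a factor $e^{4\theta}$ of $\prod_{v\in U}F_v(N_H(v))$. By the equality case of Lemma~\ref{lem:product}, the expectation of the latter product on $A$ is $\PP_H(A)$, whose average over $U$ is $1-O(\theta)$.
\end{proof}

\section{Detecting a Planted Pattern}

In this section we prove Theorem~\ref{thm:main}. The lower bound follows from a quantitative statement.

\begin{theorem}\label{thm:quant}
There is an absolute constant $C\ge1$ such that the following holds. Let $0<\eps\le2$ and $0<\beta\le1/2$, let $Q$ be a pattern on $k$ vertices, and put
\[R=k\,e^{\eps^2D(Q)}\log(n)/\beta .\]
If $np\ge R^C$ and $\delta\le\eps R^{-C}$, then the transcripts of any $(\eps,\delta)$-LEDP protocol on $G(n,p)$ and on $G(n,p,Q)$ are within total variation distance $\beta$.
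\end{theorem}

Section~\ref{sec:embed} treats the idealized likelihood ratio $\prod(1+a_{uv})$. Section~\ref{sec:transfer} compares it with the true one, and Section~\ref{sec:finish} completes the proofs.

Write $D=D(Q)$. Repeatedly remove a vertex of least weighted degree from the pattern, and number the vertices in reverse order of removal. This is the usual low out-degree ordering, and it gives
\begin{equation}\label{eq:order}
\sum_{j<i}q_{ij}^2\le D\qquad\text{for all }i\in[k].
\end{equation}
Let $\mu$ be the law of $(\mathbf u,E)$, where $\mathbf u=(u_1,\dots,u_k)$ consists of independent uniform vertices, and $E\subseteq\binom{[k]}2$ contains each pair $ij$ independently with probability $q_{ij}$. For $I\subseteq[k]$, let $E[I]$ be the set of pairs of $E$ inside $I$, and let $H_I=\{u_iu_j:ij\in E[I]\}$.

\subsection{Embedding the Pattern One Vertex at a Time}\label{sec:embed}

Fix $0<\eta\le1/(20k)$, so that $(1-\eta)^{-k}\le2$, and put $B=4e^{729\eps^2D}/\eta$. Given $u_1,\dots,u_h$ and an index $i>h$, define
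\[\Lambda_{i,h}(v)=\prod_{j\le h}\big(1+q_{ij}\,a_{vu_j}\big).\]
Call $v$ \emph{admissible for $i$} if $\Lambda_{i,h}(v)\in[1/B,B]$ for all $h<i$. Algorithm~\ref{alg:embed} is used only in the analysis. It samples approximately from $\mu$ reweighted by the idealized likelihood ratio.

\begin{algorithm}[h]
\caption{Sequential Embedding}\label{alg:embed}
\textbf{Input:} the matrix $a$, and a pattern $Q$ ordered as in \eqref{eq:order}.\\
\textbf{Output:} a pair $(\mathbf u,E)$, or \textsc{fail}.
\begin{algorithmic}[1]
\FOR{$i=1,\dots,k$}
\STATE Let $w_i(v)=\Lambda_{i,i-1}(v)$ if $v$ is admissible for $i$, and $w_i(v)=0$ otherwise
\STATE Let $z_i=\avg_{v\in V}w_i(v)$; if $z_i<1-\eta$, return \textsc{fail}
\STATE Sample $u_i=v$ with probability $w_i(v)/(nz_i)$
\ENDFOR
\STATE Put each pair $ij$ in $E$ independently, with probability $q_{ij}(1+a_{u_iu_j})/(1+q_{ij}a_{u_iu_j})$
\RETURN $(\mathbf u,E)$
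\end{algorithmic}
\end{algorithm}

Three properties follow directly from the description.
\begin{enumerate}
\item[(P1)] Given the earlier choices, $u_i$ takes each value with probability at most $2B/n$.
\item[(P2)] The first $h$ choices equal a given $(u_1,\dots,u_h)$ with probability at most
\[(1-\eta)^{-k}\,n^{-h}\prod_{j<i\le h}(1+q_{ij}a_{u_iu_j}).\]
\item[(P3)] Given $\mathbf u$, each outcome for the pair $ij$ has its $\mu$-probability multiplied by
\[(1+a_{u_iu_j})^{\one[ij\in E]}\big/(1+q_{ij}a_{u_iu_j}).\]
\end{enumerate}
Multiplying (P2) and (P3) gives
\begin{equation}\label{eq:dominate}
\Pr[\text{output is }(\mathbf u,E)\mid a]\le(1-\eta)^{-k}\,\mu(\mathbf u,E)\prod_{ij\in E}(1+a_{u_iu_j}).
\end{equation}

\begin{lemma}\label{lem:fail}
Given $a$, Algorithm~\ref{alg:embed} fails with probability at most $2k^2B^4\|a\|/n$.
\end{lemma}
\begin{proof}
Fix $i$. For each $v$, freeze the sequence $\Lambda_{i,0}(v),\Lambda_{i,1}(v),\dots$ at its first value outside $[1/B,B]$, and call the result $L_h(v)$. Let $g_h(v)=L_{h-1}(v)$ if this value lies in $[1/B,B]$, and let $g_h(v)=0$ otherwise. Then
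\begin{align*}
L_h(v)-L_{h-1}(v)&=q_{ih}\,g_h(v)\,a_{vu_h},\\
L_h(v)^2-L_{h-1}(v)^2&=2q_{ih}\,g_h(v)^2a_{vu_h}+q_{ih}^2\,g_h(v)^2a_{vu_h}^2 .
\end{align*}
If step $h<i$ samples a vertex, define
\[e_{i,h}=\big|\avg_vg_h(v)a_{vu_h}\big|+\big|\avg_vg_h(v)^2a_{vu_h}\big|,\]
and otherwise let $e_{i,h}=0$. The vectors $g_h$ and $g_h^2$ have entries in $[0,B^2]$ and are determined before $u_h$ is drawn. For any such vector $g$, property (P1) and Cauchy--Schwarz give
\[\E\big|\avg_vg(v)a_{vu_h}\big|\le2B\,\frac{\|ag\|_1}{n^2}\le2B^3\frac{\|a\|}n .\]
Hence $\mathrm{Err}=\sum_{h<i\le k}e_{i,h}$ has expectation at most $2k^2B^3\|a\|/n$. By Markov's inequality, it suffices to show that the algorithm does not fail when $\mathrm{Err}\le1/B$.

Suppose that $\mathrm{Err}\le1/B$ and that step $i$ is reached. The first identity gives $\avg L_{i-1}\ge1-1/B$. Since $|a_{vu}|\le27\eps$, the second gives
\[\avg L_h^2\le(1+729\eps^2q_{ih}^2)\avg L_{h-1}^2+2e_{i,h}.\]
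By \eqref{eq:order}, $\avg L_{i-1}^2\le(1+2/B)e^{729\eps^2D}\le2e^{729\eps^2D}$. If $v$ is admissible, then $w_i(v)=L_{i-1}(v)$. If not, then $L_{i-1}(v)\le1/B+L_{i-1}(v)^2/B$. Therefore
\[z_i\ge\avg L_{i-1}-\frac1B-\frac{\avg L_{i-1}^2}B\ge1-\frac{4e^{729\eps^2D}}B=1-\eta.\qedhere\]
\end{proof}

\subsection{From the Matrix Back to the Protocol}\label{sec:transfer}

Now draw $(r,\omega,\tau)$ from $\PP_0$ and run Algorithm~\ref{alg:embed} on the resulting matrix $a$. Given an output $(\mathbf u,E)$, let $Y_{i,h}=\{u_l:l<h,\ il\in E\}$.

A \emph{triple of level $h$} is a tuple $(i,h,j)$ of distinct indices with $h<j$. It is \emph{good} if $(u_i,Y_{i,h},u_h,u_j)$ is smooth. The output is \emph{clean} if all pairs $(u_i,u_j)$ with $i\ne j$ are regular and all triples are good.

The next lemma shows that the triples of level below $h$ control the first $h-1$ vertices together with any one further vertex.

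\begin{lemma}\label{lem:compare}
Let $1\le h\le k+1$ and $i\in[k]$, and let $I=[h-1]\cup\{i\}$. Suppose that all pairs are regular and all triples of level less than $h$ are good. Then
\[\prod_{jl\in E[I]}(1+a_{u_ju_l})\le e^{\theta k^3}\prod_{l\in I}F_{u_l}\big(N_{H_I}(u_l)\big).\]
\end{lemma}
\begin{proof}
Fix $l\in I$, write $v=u_l$, and let $j_1<\dots<j_s$ be the neighbors of $l$ in $E[I]$. Put $Y_b=\{u_{j_1},\dots,u_{j_b}\}$ and $\rho_b(u)=Z_v(Y_b\cup\{u\})/Z_v(Y_b)$. Then $F_v(Y_s)=\prod_b\rho_{b-1}(u_{j_b})$ and $\rho_b(u)/\rho_{b-1}(u)=\chi_v(Y_{b-1};u_{j_b},u)$. Hence
\[F_v(Y_s)=\prod_{b=1}^sF_v(\{u_{j_b}\})\prod_{1\le b<b'\le s}\chi_v\big(Y_{b-1};u_{j_b},u_{j_{b'}}\big).\]
Only the largest element of $I$ can be $h$ or more. So for $b<b'$ we have $j_b<h$ and $Y_{b-1}=Y_{l,j_b}$. Each factor $\chi_v$ thus belongs to a good triple $(l,j_b,j_{b'})$. This shows that all denominators above are positive, and that each such factor is at least $e^{-\theta}$.

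Multiply over $l\in I$. There are at most $k^3$ factors $\chi_v$ in total. The remaining factors pair up along the edges, and $F_{u_j}(\{u_l\})F_{u_l}(\{u_j\})=1+a_{u_ju_l}$ by regularity.
\end{proof}

\begin{lemma}\label{lem:clean}
If $\theta k^3\le1$, then the algorithm returns a clean output with probability $1-O(k^3B^4\theta^{1/4})$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:norm} and~\ref{lem:fail}, the algorithm fails with probability $O(k^2B^4\theta^{1/4})$. By (P1) and Lemma~\ref{lem:regular}, it returns an output with an irregular pair with probability $O(k^2B^2\theta)$.

For a triple $(i,h,j)$, let $\mathcal B$ be the event that the algorithm returns an output in which all pairs are regular, all triples of level less than $h$ are good, and $(i,h,j)$ is not good. Every other output that is not clean lies in one of these at most $k^3$ events. So it suffices to show that $\Pr[\mathcal B]=O(B^4\theta)$.

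Let $I=[h-1]\cup\{i\}$ and $U=(u_l)_{l\in I}$. Note that $h,j\notin I$ and that $Y_{i,h}=N_{H_I}(u_i)$. Consider the partial output $\xi=(U,E[I],u_h,u_j)$. We claim that
\begin{equation}\label{eq:partial}
\Pr[\text{the algorithm returns an output extending }\xi\mid a]\le16B^4\,\mu(\xi)\prod_{ll'\in E[I]}(1+a_{u_lu_{l'}}).
\end{equation}
To see this, apply (P2) to the first $h-1$ vertices. Apply (P1) to $u_h$ and $u_j$, and also to $u_i$ if $i>h$. Apply (P3) to the pairs inside $I$. For pairs inside $[h-1]$, the denominators in (P3) cancel the product in (P2). If $i>h$, the remaining denominators multiply to $\Lambda_{i,h-1}(u_i)$, which is at least $1/B$ because $u_i$ is admissible. The total loss is at most $2\cdot(2B)^3\cdot B$, which proves \eqref{eq:partial}.

For fixed $\xi$, let $A_\xi$ be the event that $U$ is separated and $(u_i,N_{H_I}(u_i),u_h,u_j)$ is not smooth. It is determined by the $U$-view. If $\mathcal B$ occurs with partial output $\xi$, then $A_\xi$ holds, and so does the inequality of Lemma~\ref{lem:compare}. Both conditions depend only on $\xi$ and $(r,\omega,\tau)$. Using \eqref{eq:partial} and then Lemma~\ref{lem:product},
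\[\Pr[\mathcal B]\le16eB^4\sum_\xi\mu(\xi)\,\E_0\Big[\one_{A_\xi}\prod_{v\in U}F_v(N_{H_I}(v))\Big]\le16eB^4\sum_\xi\mu(\xi)\,\PP_{H_I}(A_\xi).\]
Under $\mu$, the vertices $u_h$ and $u_j$ are uniform, and independent of each other and of $(U,E[I])$. By Lemma~\ref{lem:smooth}, the last sum is $O(\theta)$.
\end{proof}

\subsection{The Detection Threshold}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Note that $R\ge4$. Set $\eta=\beta/(10k)$, so that $B\le40R^{729}$. Set $\theta=R^{-C_0}$ and $m=\lceil\theta^{-3}\rceil$. For a large enough absolute constant $C_0$, we have $\theta k^3\le\beta/20$ and $ne^{-m/4}\le\beta/3$, and the error probability in Lemma~\ref{lem:clean} is at most $\beta/3$. With $C=7C_0+2$, the hypotheses imply \eqref{eq:params} and $np\ge2m$.

We first express $G(n,p)$ through lists. Give each vertex a list of independent $\mathrm{Poisson}(2m)$ length, with uniform entries and fair coins. The resulting graph is exactly $G(n,p_0)$, where $p_0=1-e^{-2m/n}\le p$. Its union with a suitable independent Erd\H{o}s--R\'enyi graph is $G(n,p)$. By the Chernoff bound, all lists have length at least $m$ except with probability $ne^{-m/4}\le\beta/3$. Condition on such lengths, and on everything except the first $m$ entries and coins of each list. The graph is then distributed as $G(\omega)$ for some fixed $G_0$. By convexity of total variation distance, it suffices to prove the bound $2\beta/3$ for every $G_0$.

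Let $T$ be any set of transcripts. Let $P_1(T)$ be its probability when $Q$ is planted in $G(\omega)$. For a clean output, Lemma~\ref{lem:compare} applies with $h=k+1$ and $I=[k]$. Combining it with \eqref{eq:dominate} and Lemma~\ref{lem:product},
\begin{align*}
\Pr[\tau\in T,\text{ output is clean}]
&\le(1-\eta)^{-k}e^{\theta k^3}\sum_{\mathbf u,E}\mu(\mathbf u,E)\,\E_0\Big[\one[\tau\in T,\ \mathbf u\text{ separated}]\prod_{i=1}^kF_{u_i}\big(N_{H_{[k]}}(u_i)\big)\Big]\\
&\le e^{\beta/4}\sum_{\mathbf u\text{ distinct},\,E}\mu(\mathbf u,E)\,\PP_{H_{[k]}}(\tau\in T)\\
&\le e^{\beta/4}P_1(T).
\end{align*}
By Lemma~\ref{lem:clean}, $\PP_0(\tau\in T)\le\beta/3+e^{\beta/4}P_1(T)\le P_1(T)+2\beta/3$. Since $T$ was arbitrary, the theorem follows.
\end{proof}

For the upper bounds we use randomized response in its usual form. One endpoint of each pair reports the adjacency bit, flipped with probability $1/(1+e^\eps)$. This is $\eps$-LEDP. Rescaling the report gives an unbiased estimate $\hat A_{uv}$ of the bit. For $\eps\le1$, the estimate takes values in an interval of length $(e^\eps+1)/(e^\eps-1)\le3/\eps$.

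\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $c=\gamma/(4C)$ and $\beta=n^{-c}$ in Theorem~\ref{thm:quant}. Then $R\le n^{3c}\log n$, so $R^C\le n^\gamma$ for large $n$.

For (b), let $J$ attain the maximum in the definition of $D(Q)$. Then $|J|\ge2$, and $W=\sum_{\{i,j\}\subseteq J}q_{ij}^2\ge|J|D(Q)/2$. For an injection $\psi:J\to V$, let
\[T_\psi=\sum_{\{i,j\}\subseteq J}q_{ij}\big(\hat A_{\psi(i)\psi(j)}-p\big).\]
Declare the pattern present if some $T_\psi$ is at least $W/4$. Under $G(n,p)$, each $T_\psi$ has mean $0$. Under $G(n,p,Q)$, the planted injection has mean $(1-p)W\ge W/2$. In both cases the terms are independent. By Hoeffding's inequality, a deviation of $W/4$ in a given direction has probability at most $\exp(-\eps^2W/72)\le n^{-2|J|}$. A union bound over the at most $n^{|J|}$ injections completes the proof.
\end{proof}

\section{Related Problems}

We now derive the worst-case lower bounds. In both cases, a protocol that finds a small dense set would detect a planted pattern. We need two facts for this reduction. The first is that small sets in a random graph are sparse.

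\begin{lemma}\label{lem:sparse}
Except with probability $0.013$, every nonempty set of at most $n/(100(np)^2)$ vertices in $G(n,p)$ has density less than $2$.
\end{lemma}
\begin{proof}
The probability that some set of size $s$ spans $2s$ edges is at most $(en/s)^s(esp/4)^{2s}=(e^3nsp^2/16)^s\le(e^3/1600)^s$. Sum over $s\ge1$.
\end{proof}

The second is that the density of a public set $S$ can be estimated in one more round. Each $v\in S$ releases $|N_G(v)\cap S|+\mathrm{Lap}(2/\eps)$, and the server divides the sum by $2|S|$. We call this the \emph{check}. It is unbiased and has variance $2/(\eps^2|S|)$. An $(\eps,\delta)$-LEDP protocol followed by the check on its output is $(2\eps,\delta)$-LEDP.

\subsection{Locally Private Densest $k$-Subgraph}

\begin{proof}[Proof of Theorem~\ref{thm:dks}]
Let all off-diagonal entries of $Q$ equal $q=c_1\sqrt{\log(n)/k}/\eps$, where $c_1\le1$ is a small constant. Then $q\le1$ and $D(Q)\le c_1^2\log(n)/\eps^2$. Let $p=n^{-9/10}$. We apply Theorem~\ref{thm:quant} to the protocol followed by the check, with privacy parameter $2\eps$ and $\beta=1/10$. We have $R\le10n^{c+4c_1^2}\log n$, so $R^C\le n^{1/10}$ if $c$ and $c_1$ are small enough and $n$ is large. Since $\eps\ge n^{-c/2}$, we also have $\delta\le\eps R^{-C}$. Thus the two transcript distributions are within distance $1/10$.

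The expected number of planted edges tends to infinity with $n$. So under $G(n,p,Q)$, with probability $1-o(1)$, we have $D_k^*\ge q(k-1)/4$. Suppose that $q(k-1)/(4\phi)-\zeta\ge3$. Then under $G(n,p,Q)$ the output has density at least $3$ with probability at least $2/3-o(1)$. Under $G(n,p)$ it has density less than $2$ with probability at least $0.98$, by Lemma~\ref{lem:sparse}. The check has variance at most $2/\log n$. Comparing it with $5/2$ therefore distinguishes the two cases with advantage more than $1/2$, a contradiction. Hence
\[3\phi(\zeta+1)\ge\phi(\zeta+3)>q(k-1)/4=\Omega\big(\sqrt{k\log n}/\eps\big),\]
and the lower bound follows after decreasing $c$ if necessary.

For the local upper bound, output the $k$-set that maximizes $\hat e(S)=\sum_{\{u,v\}\subseteq S}\hat A_{uv}$. By Hoeffding's inequality, $|\hat e(S)-e(S)|$ exceeds $3k\sqrt{k\log n}/\eps$ with probability at most $2n^{-4k}$. A union bound over the $k$-sets shows that the density is within $6\sqrt{k\log n}/\eps$ of optimal, with probability at least $1-1/n$.

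For the central upper bound, sample a $k$-set with probability proportional to $\exp(\eps\,e(S)/2)$. This is $\eps$-edge private~\cite{MT07}. There are at most $n^k$ candidates, so with probability at least $1-1/n$ the sample has at most $2(k+1)\log(n)/\eps$ fewer edges than the optimum.
\end{proof}

\subsection{Locally Private Small Cores}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $k=t^2+1$, and let all off-diagonal entries of $Q$ equal $8/t$. Then $D(Q)=64$. Each planted degree is binomial with mean $8t$. By the Chernoff bound, $G(n,p,Q)$ has property (i) with probability at least $1-ke^{-3t}\ge0.99$.

Apply Theorem~\ref{thm:quant} to the protocol followed by the check, with privacy parameter $2\eps$ and $\beta=1/10$. Here $R=O(t^2\log n)$. Take $p=R^C/n$, and choose $C'$ so that $M\ge100R^{2C}$. Then $p\le1$, the condition on $\delta$ holds, and Lemma~\ref{lem:sparse} covers all sets of size at most $n/M$.

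Consider the test that accepts if the output has at most $n/M$ vertices and the check is at least $16/\eps$. By Chebyshev's inequality, the check errs by $14/\eps$ or more with probability at most $0.011$. So under $G(n,p)$ the test accepts with probability at most $0.013+0.011=0.024$. Under $G(n,p,Q)$ it therefore accepts with probability at most $0.124$.

Call the output a success if it has at most $n/M$ vertices and density at least $30/\eps$. A success leads to acceptance with probability at least $0.989$. So under $G(n,p,Q)$ conditioned on (i), the probability of success is at most $0.124/(0.989\cdot0.99)<1/6$. By averaging, some graph with property (i) also has property (ii).
\end{proof}

\end{document}
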